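# Correlation Increase under Non-negative Mixing of Two Non-negative Sources by an Area Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-negative least-correlated component analysis (nLCA) rests on the correlation increase theorem of Wang, Wang, Chan and Chi: two nonzero non-negative mixtures of two linearly independent non-negative sources have an uncentered correlation coefficient at least as large as that of the sources. We give a short proof. Mixing by a matrix $\mathbf A$ multiplies the area spanned by the signals by exactly $|\det\mathbf A|$, and the product of their lengths by at least $|\det\mathbf A|$, so the sine of their angle cannot grow. The only estimates consist in dropping non-negative terms. The proof also identifies the case of equality. For nonsingular mixing, this shows that the nLCA problem has a solution exactly when the difference of the observations changes sign, and that the solution is then unique up to order.

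## 1 Introduction

In multichannel biomedical imaging, each channel often records a non-negative combination of several non-negative source images. The sources may be correlated, which makes separation methods based on independence unsuitable. For two sources, Wang, Wang, Chan and Chi [1] proved that such mixing cannot lower the correlation coefficient. They therefore proposed nLCA, which seeks the least correlated pair of non-negative outputs.

Existing proofs follow two routes. The proof in [1] constructs an orthonormal basis of the source plane and bounds the tangent of each observation's polar angle. The theorem is also a special case of a fact about convex cones: if the maximal angle between two polyhedral cones is not obtuse, it is attained at generators. This is due to Orlitzky [2], and Barbarino, Gillis and Sossa [3, Proposition 1 and Corollary 3] prove it by analyzing an optimal pair. The shortest argument we know along the second route normalizes the sources, expands the inner product of the mixtures, bounds and refactors it, and applies the triangle inequality to each mixture. We reproduce it in Section 3 for comparison.

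Our goal is to remove these steps. The sine of an angle is an area divided by a product of lengths. The area transforms exactly, and the required bound on the lengths says only that each mixture dominates each of its summands. The scaling of volume by a determinant is classical, and volume underlies the later multi-source version of nLCA [4]. What we contribute is its combination with this length bound, which we have not seen used to prove the theorem.

Section 2 gives the model and the results. Section 3 contains an example and a comparison of the proofs. The proofs are in the Appendix and use no result from the cited papers. Section 4.1 alone is a complete proof of the main theorem.

## 2 Correlation of Non-negative Mixtures

Let $\boldsymbol s_1,\boldsymbol s_2\in\mathbb R^L$ be the sources and $\mathbf A=\{a_{ij}\}_{2\times2}$ the mixing matrix. The observations are

$$\boldsymbol x_i=a_{i1}\boldsymbol s_1+a_{i2}\boldsymbol s_2,\qquad i=1,2. \tag{1}$$

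At pixel $n$ we write $\mathbf s[n]=(s_1[n],s_2[n])^T$ and $\mathbf x[n]=\mathbf A\mathbf s[n]$. As in [1], the correlation coefficient and the angle of two nonzero vectors are

$$\rho(\boldsymbol u,\boldsymbol v)=\frac{\boldsymbol u^T\boldsymbol v}{\|\boldsymbol u\|\,\|\boldsymbol v\|},\qquad \theta(\boldsymbol u,\boldsymbol v)=\cos^{-1}\rho(\boldsymbol u,\boldsymbol v). \tag{2}$$

The symbol $\succeq$ denotes entrywise inequality, and $\mathbf 1=(1,1)^T$.

### 2.1 Model Assumptions

We keep the labels of [1].

- $(\mathcal A1)$ The sources are linearly independent, and $\boldsymbol s_1,\boldsymbol s_2\succeq\mathbf 0$.
- $(\mathcal A2)$ $\mathbf A\succeq\mathbf 0$.
- $(\mathcal A3)$ $\det\mathbf A\ne0$.
- $(\mathcal A4)$ $\mathbf A\mathbf 1=\mathbf 1$.

We say that *pure pixels exist* if there are indices $l_1,l_2$ with $s_1[l_1]>0=s_2[l_1]$ and $s_2[l_2]>0=s_1[l_2]$. The main theorem needs only $(\mathcal A1)$ and $(\mathcal A2)$, so it covers singular mixing.

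### 2.2 Theory and Methods

The inequality below is Theorem 1 of [1]. The observations must be nonzero for their correlation to be defined.

**Theorem 1 (Correlation Increase Theorem).** Assume $(\mathcal A1)$ and $(\mathcal A2)$, and let $\boldsymbol x_1,\boldsymbol x_2$ be nonzero. Then

$$\rho(\boldsymbol x_1,\boldsymbol x_2)\ge\rho(\boldsymbol s_1,\boldsymbol s_2),\qquad\text{equivalently}\qquad\theta(\boldsymbol x_1,\boldsymbol x_2)\le\theta(\boldsymbol s_1,\boldsymbol s_2).$$

Equality holds if and only if $\mathbf A$ has exactly one nonzero entry in each row and each column.

See Section 4.1 for the proof. The direct method of [1] forms the outputs $\boldsymbol y_i=w_{i1}\boldsymbol x_1+w_{i2}\boldsymbol x_2$ and solves

$$\min_{\mathbf W}\ \rho(\boldsymbol y_1,\boldsymbol y_2)\quad\text{subject to}\quad\boldsymbol y_1,\boldsymbol y_2\succeq\mathbf 0,\quad\mathbf W\mathbf 1=\mathbf 1. \tag{3}$$

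For the pixels with $\mathbf x[n]\ne\mathbf 0$, put $r_n=x_2[n]/x_1[n]\in[0,\infty]$, and let $M=\max_n r_n$ and $m=\min_n r_n$. Theorem 1 gives the closed form [1, Eq. (10)], together with the condition for its validity.

**Corollary 1.** Assume $(\mathcal A1)$–$(\mathcal A3)$. Problem (3) has a minimizer if and only if $\boldsymbol x_2-\boldsymbol x_1$ has entries of both signs, that is, $m<1<M$. The minimizer is then unique up to the order of its rows, and equals

$$\mathbf W^\star=\begin{bmatrix}\dfrac{-M}{1-M}&\dfrac1{1-M}\\[2mm]\dfrac{-m}{1-m}&\dfrac1{1-m}\end{bmatrix}, \tag{4}$$

where the first row is read as $(1,0)$ if $M=\infty$. If also $(\mathcal A4)$ holds and pure pixels exist, then the sign condition holds and $\mathbf W^\star\mathbf A$ is a permutation matrix.

The proof is in Section 4.2. The indirect method of [1] reads the columns of $\mathbf A$ off the edges of the scatter plot. For completeness we include the statement behind it, Theorem 2 of [1] (see also [5]), with a standard proof in Section 4.3. Write $\phi(\mathbf v)\in[0,\pi/2]$ for the polar angle of a nonzero $\mathbf v\succeq\mathbf 0$ in $\mathbb R^2$.

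**Theorem 2.** Assume $(\mathcal A1)$ and $(\mathcal A2)$, and let $l_1,l_2$ be pure pixels with $\mathbf x[l_1]$ and $\mathbf x[l_2]$ nonzero. Whenever $\mathbf x[n]\neq\mathbf 0$, the angle $\phi(\mathbf x[n])$ lies in the closed interval with endpoints $\phi(\mathbf x[l_1])$ and $\phi(\mathbf x[l_2])$.

Two remarks describe what else the proof of Theorem 1 provides.

**Remark 1.** In the setting of Theorem 1, suppose $\det\mathbf A>0$. Using only the first inequality of (7) in (6) gives a rate of contraction:

$$\sin\theta(\boldsymbol x_1,\boldsymbol x_2)\le\Big(1-\frac{a_{12}a_{21}}{a_{11}a_{22}}\Big)\sin\theta(\boldsymbol s_1,\boldsymbol s_2).$$

**Remark 2.** Consider $N$ nonzero non-negative sources and a non-negative $N\times N$ matrix $\mathbf A$ with no zero row. Let $\mathbf R_s$ and $\mathbf R_x$ be the matrices of pairwise correlation coefficients of the sources and of the observations. Taking Gram determinants gives

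$$\det\mathbf R_x\prod_i\|\boldsymbol x_i\|^2=(\det\mathbf A)^2\det\mathbf R_s\prod_j\|\boldsymbol s_j\|^2.$$

Dropping cross terms gives $\|\boldsymbol x_i\|^2\ge\sum_j a_{ij}^2\|\boldsymbol s_j\|^2$. Hadamard's inequality bounds the absolute value of a determinant by the product of its row norms. Applied to $\{a_{ij}\|\boldsymbol s_j\|\}$, it yields $\prod_i\|\boldsymbol x_i\|\ge|\det\mathbf A|\prod_j\|\boldsymbol s_j\|$. Hence $\det\mathbf R_x\le\det\mathbf R_s$.

## 3 Example and Discussion

Take $\boldsymbol s_1=(1,1,0)^T$ and $\boldsymbol s_2=(0,1,1)^T$, with $a_{11}=a_{22}=3/4$ and $a_{12}=a_{21}=1/4$. Since $\det\mathbf A=1/2$, the area is halved, from $\sqrt3$ to $\sqrt3/2$. The product of the lengths falls only from $2$ to $13/8$. The sine therefore decreases, and the correlation rises from $1/2$ to $11/13$. Here $M=3$ and $m=1/3$, and (4) returns $\mathbf A^{-1}$.

We now compare Section 4.1 with its closest competitor, the standard cone estimate, which is not ours. Rescale the sources to unit length, absorb the factors into $\mathbf A$, and put $\rho=\boldsymbol s_1^T\boldsymbol s_2$. Then

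$$\begin{aligned}\boldsymbol x_1^T\boldsymbol x_2&=a_{11}a_{21}+a_{12}a_{22}+\rho\,(a_{11}a_{22}+a_{12}a_{21})\\&\ge\rho\,(a_{11}+a_{12})(a_{21}+a_{22})\ \ge\ \rho\,\|\boldsymbol x_1\|\,\|\boldsymbol x_2\|.\end{aligned} \tag{5}$$

This argument needs a normalization and a four-term expansion. It then inserts the factor $\rho\le1$ into two of the terms so that the sum factors, and uses the triangle inequality twice, together with $\rho\geq0$.

Both proofs are brief, and the gain over (5) is in the ingredients rather than in printed length. The area proof has no normalization, expansion, factorization or triangle inequality. It also needs neither the basis of [1] nor the optimal pair of [3]. In their place it uses one identity, the multiplicativity of the determinant, and one kind of estimate, the deletion of a non-negative term. The deleted terms are those containing $a_{12}$ or $a_{21}$, so the case of equality can be read off directly.

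The cone estimate has the advantage that it extends to the smallest pairwise correlation of any number of non-negative sources. The area argument extends instead to the determinant inequality of Remark 2. All statements here concern the noise-free model and the uncentered coefficient (2).

## 4 Appendix

### 4.1 Proof of Theorem 1

Number the observations so that $\det\mathbf A\ge0$, and let $\theta_x,\theta_s$ be the two angles. Mixing multiplies area by $\det\mathbf A$:

$$\|\boldsymbol x_1\|\,\|\boldsymbol x_2\|\sin\theta_x=\det\mathbf A\;\|\boldsymbol s_1\|\,\|\boldsymbol s_2\|\sin\theta_s. \tag{6}$$

(The squared area $\|\boldsymbol u\|^2\|\boldsymbol v\|^2-(\boldsymbol u^T\boldsymbol v)^2$ is the Gram determinant, and the Gram matrices satisfy $\mathbf G_x=\mathbf A\mathbf G_s\mathbf A^T$.) Since $\boldsymbol x_i\succeq a_{ii}\boldsymbol s_i\succeq\mathbf 0$,

$$\|\boldsymbol x_1\|\,\|\boldsymbol x_2\|\ \ge\ a_{11}a_{22}\,\|\boldsymbol s_1\|\,\|\boldsymbol s_2\|\ \ge\ \det\mathbf A\;\|\boldsymbol s_1\|\,\|\boldsymbol s_2\|. \tag{7}$$

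Hence $\sin\theta_x\le\sin\theta_s$. Angles between non-negative vectors lie in $[0,\pi/2]$, so $\theta_x\le\theta_s$. ∎

*Case of equality.* By $(\mathcal A1)$, $\sin\theta_s>0$. If $\theta_x=\theta_s$, then (6) forces equality throughout (7). As the observations are nonzero, $\|\boldsymbol x_i\|=a_{ii}\|\boldsymbol s_i\|$ for both $i$. Thus $\boldsymbol x_i=a_{ii}\boldsymbol s_i$, which means $a_{12}=a_{21}=0$. Conversely, positive rescaling and reordering of the sources preserve their angle. ∎

### 4.2 Proof of Corollary 1

A row $(1-t,t)$ of $\mathbf W$ produces the output $\boldsymbol y(t)=\boldsymbol x_1+t(\boldsymbol x_2-\boldsymbol x_1)$. The set $T=\{t:\boldsymbol y(t)\succeq\mathbf 0\}$ is an interval containing $[0,1]$. By $(\mathcal A1)$ and $(\mathcal A3)$, outputs with distinct parameters are linearly independent.

Let $p<q$ belong to $T$, and let $t_1,t_2\in[p,q]$. Then $\boldsymbol y(t_1)$ and $\boldsymbol y(t_2)$ are convex combinations of $\boldsymbol y(p)$ and $\boldsymbol y(q)$. Theorem 1, with the latter pair as sources, gives

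$$\rho(\boldsymbol y(t_1),\boldsymbol y(t_2))\ge\rho(\boldsymbol y(p),\boldsymbol y(q)),$$

with equality if and only if $\{t_1,t_2\}=\{p,q\}$.

Pixel $n$ imposes $t\ge1/(1-r_n)$ if $r_n>1$, where the bound is $0$ for $r_n=\infty$. It imposes $t\le1/(1-r_n)$ if $r_n<1$, and no condition otherwise. If $m<1<M$, it follows that

$$T=\Big[\frac1{1-M},\ \frac1{1-m}\Big].$$

The two endpoints then form the only optimal pair, which is (4). Otherwise $T$ is unbounded. Every feasible pair can then be strictly improved by taking a longer interval $[p,q]$, so there is no minimizer.

Finally, under $(\mathcal A3)$ and $(\mathcal A4)$, the outputs $\boldsymbol y(t)$ are exactly the vectors $(1-b)\boldsymbol s_1+b\boldsymbol s_2$ with $b\in\mathbb R$. If pure pixels exist, such a vector is non-negative if and only if $0\le b\le1$. Thus $T$ is bounded, and its endpoints give $\boldsymbol s_1$ and $\boldsymbol s_2$ in some order. By linear independence of the sources, $\mathbf W^\star\mathbf A$ is a permutation matrix. ∎

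### 4.3 Proof of Theorem 2

By linearity, $\mathbf x[n]=c_1\mathbf x[l_1]+c_2\mathbf x[l_2]$ with $c_j=s_j[n]/s_j[l_j]\ge0$. For nonzero $\mathbf v\succeq\mathbf 0$, the fraction $f(\mathbf v)=v_2/(v_1+v_2)$ is a strictly increasing function of $\phi(\mathbf v)$. The value $f(\mathbf x[n])$ is the average of $f(\mathbf x[l_1])$ and $f(\mathbf x[l_2])$ with weights proportional to $c_j(x_1[l_j]+x_2[l_j])$. It therefore lies between them, and the same holds for the angles. ∎
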